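# A Short Proof of Local Stabilization by Neural-Operator Gain Scheduling for a Transport PDE with Nonlinear Recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamarque, Bhan, Vazquez, and Krstic proved that gain-scheduled backstepping, with a sufficiently accurate neural-operator kernel, makes a transport PDE with nonlinear recirculation locally exponentially stable in $H^1$ at any prescribed rate. We derive their theorem from one $L^2$ estimate. A fixed linear backstepping transformation shows that any two small closed-loop solutions approach each other exponentially. Comparing a solution with zero and with its own time shift then gives decay in $H^1$. No kernel is differentiated in the stability proof. It uses bounds on the recirculation coefficient and on its derivative in the scheduling variable, and a kernel error that is 1-Lipschitz in that variable and small where the variable is zero. The constants are explicit, and they improve on the original ones for large decay rates. For Lipschitz kernels and small compatible initial data, we also prove that the closed-loop solution exists and is unique.

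## I. Introduction

*a) Goals and results:* This paper gives a short proof of the main theorem of Lamarque, Bhan, Vazquez, and Krstic [1, Theorem 3]. The theorem concerns a gain-scheduled (GS) boundary controller whose kernel is supplied by a neural operator (NO). For each $c>0$, it states that the squared $H^1$ norm of the state decays at the rate $e^{-ct/2}$, provided the NO is accurate enough and the initial state is small enough. We obtain the full statement, including the dependence of its constants on $c$, under weaker hypotheses. Numbering and comparisons refer to the arXiv version of [1].

*b) Gain scheduling:* The finite-dimensional theory is surveyed in [2], and explicit GS backstepping controllers for particular PDEs appear in [3]. The two analyses in [1], called "full-kernel" and "gain-only," are the only earlier proofs of the theorem that we know. Both schedule the backstepping transformation along with the gain. Both then estimate a nonlinear target system and its spatial derivative.

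*c) Stabilization of nonlinear hyperbolic PDEs:* Our proof combines known ideas. The linear transformation is that of Krstic and Smyshlyaev [4]. Applying the transformation of the linearized plant to a nonlinear plant is the method of Coron, Vazquez, Krstic, and Bastin [5]. Estimating higher norms through time derivatives is standard there and in [6, Chapter 6]. Bounding a time derivative by comparing a solution with its time shift is a classical device of nonlinear semigroup theory [7], [8].

Hayat [9] proves $L^2$ stability of semilinear systems with $L^2$-Lipschitz sources and boundary conditions that depend on traces. That result does not apply directly here, since our source depends on a trace and our feedback is an integral.

*d) Learned kernels with stability guarantees:* NO kernels were introduced for the linear plant by Bhan, Shi, and Krstic [10]. The estimate closest to ours is that of Vazquez and Krstic [11, Theorem 3]. They transform a linear plant with the exact kernel and absorb the resulting boundary error in a weighted $L^2$ functional. Our Lemma 2 is a nonlinear, two-solution version of their estimate. Later work treats other plants, such as linear $2\times2$ systems with event-triggered GS [12] and plants with Volterra nonlinearities [13].

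*e) Paper outline:* Sec. II describes the closed loop. Secs. III and IV give the required properties of the exact and approximate kernels. The main result is stated in Sec. V and proved in Secs. VI and VII. Sec. VIII constructs solutions and is not used in the stability proof.

*f) Contributions:* The simplification comes from two choices.

1. We schedule the controller but not the transformation. The transformation is therefore linear and time-invariant, and it has an explicit inverse. The derivatives $k_x,k_\nu,k_{x\nu}$ and the estimates of the inverse kernel drop out.
2. We estimate the difference of two solutions. This one estimate controls both $u$ and $u_t$. The differentiated target system, its boundary condition, the second Lyapunov functional, and the $H^1$ bounds on the transformation all drop out.

These choices replace Lemmas 3–6 and most of Lemma 1 of [1]. No result of [1] is used. Besides the solvability of Volterra equations, we need only the inequalities of Gronwall, Young, and Cauchy–Schwarz.

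*g) Notation:* We write $\|\cdot\|$ for the norm of $L^2(0,1)$, $u(t)$ for $u(\cdot,t)$, and $u_0$ for $u(\cdot,0)$. Convolution is $(f*g)(x)=\int_0^x f(x-y)g(y)\,dy$. For $f\in H^1(0,1)$,
$$\Omega(f):=f^2(0)+\|f\|^2+\|f'\|^2 .$$

## II. Gain-Scheduled Backstepping for a Transport PDE with Recirculation

The plant is
$$u_t(x,t)=u_x(x,t)+\beta(x,u(0,t))\,u(0,t),\qquad u(1,t)=U(t),\tag{1}$$
where $x\in[0,1]$ and $\beta\in C^1([0,1]\times\mathbb R)$. Throughout, $B_\nu,B_\beta,B_{\beta_\nu}$ are arbitrary positive numbers and
$$|\beta|\le B_\beta,\qquad |\beta_\nu|\le B_{\beta_\nu}\qquad\text{on } D:=[0,1]\times[-B_\nu,B_\nu].\tag{2}$$
For each $\nu$, the exact kernel is the unique continuous solution of the linear Volterra equation
$$k(\cdot,\nu)=-\beta(\cdot,\nu)+\beta(\cdot,\nu)*k(\cdot,\nu).\tag{3}$$
The controller uses an approximation $\hat k$ of $k$, scheduled on the outlet value:
$$U(t)=\int_0^1\hat k(1-y,u(0,t))\,u(y,t)\,dy.\tag{4}$$

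A *solution* on a time interval $I$ is a function
$$u\in C(I;H^1(0,1))\cap C^1(I;L^2(0,1))$$
that satisfies (1), (4) for all $t\in I$. This class contains the classical solutions for which the calculations of [1] are carried out. At $t=0$ the boundary condition is the usual compatibility condition
$$u_0(1)=\int_0^1\hat k(1-y,u_0(0))\,u_0(y)\,dy,\tag{5}$$
which is implicit in [1].

## III. Bounds on the Gain-Schedulable Kernel $k(x,\nu)$

Set
$$A:=e^{B_\beta},\qquad L:=1+B_{\beta_\nu}A^2,\qquad N:=1+B_\beta^2 .$$

**Lemma 1.** *[Size of the kernel and dependence on $\nu$]* For $(x,\nu),(x,\mu)\in D$,
$$1+\int_0^1|k(y,\nu)|\,dy\le A,\qquad |k(x,\nu)-k(x,\mu)|\le B_{\beta_\nu}A^2|\nu-\mu| .$$

*Proof.* By (3) and Gronwall's inequality, $|k(x,\nu)|\le B_\beta e^{B_\beta x}$. Integration gives the first bound.

Let $\Delta k=k(\cdot,\nu)-k(\cdot,\mu)$, and define $\Delta\beta$ likewise. Then
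$$\Delta k=-\Delta\beta+\Delta\beta*k(\cdot,\mu)+\beta(\cdot,\nu)*\Delta k .$$
Hence $|\Delta k(x)|\le AB_{\beta_\nu}|\nu-\mu|+B_\beta\int_0^x|\Delta k|$, and Gronwall's inequality gives the second bound. ∎

## IV. Neural Operator Approximations of the Kernel

The kernels in the main theorem of [1] are NO outputs whose error $\tilde k=k-\hat k$ satisfies
$$|\tilde k|+|\tilde k_\nu|+|\tilde k_x|+|\tilde k_{x\nu}|<\epsilon\qquad\text{on }D.\tag{6}$$
The gain-only version keeps the first two terms. We need less than either.

**Definition 1.** A continuous function $\hat k$ on $D$ is an *$\epsilon$-approximate kernel* if, for all $(x,\nu),(x,\mu)\in D$,
$$|\tilde k(x,0)|\le\epsilon,\qquad|\tilde k(x,\nu)-\tilde k(x,\mu)|\le|\nu-\mu| .$$

For $\epsilon\le1$, both kinds of kernel in [1] are $\epsilon$-approximate, by the mean value theorem. Any values that $\hat k$ takes outside $D$ will play no role.

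Write $\beta_0=\beta(\cdot,0)$ and $k_0=k(\cdot,0)$. By (2) and Lemma 1, an $\epsilon$-approximate kernel gives
$$|\hat k(\cdot,0)-k_0|\le\epsilon,\qquad \beta\text{ and }\hat k\text{ are }L\text{-Lipschitz in }\nu\text{ on }D.\tag{7}$$

## V. Main Result: Local Stabilization by Approximate Gain Scheduling

**Theorem 1.** *[Local exponential stability in $H^1$]* For $c>0$, set $a=2+c/2$ and
$$\epsilon^*=\frac{e^{-a/2}}{3A},\qquad r=\min\Big\{B_\nu,\frac{\epsilon^*}{L}\Big\},\qquad M=9N^3A^4e^{a},\qquad \Omega_0=\frac{r^2}{2M}.\tag{8}$$
Let $\beta\in C^1([0,1]\times\mathbb R)$ satisfy (2), and let $\hat k$ be an $\epsilon$-approximate kernel with $0\le\epsilon\le\epsilon^*$. Then every solution of (1), (4) on $[0,T)$, $0<T\le\infty$, with $\Omega(u_0)\le\Omega_0$ satisfies
$$\Omega(u(t))\le M\,\Omega(u_0)\,e^{-ct/2},\qquad 0\le t<T.\tag{9}$$

Theorem 1 contains [1, Theorem 3]. The hypotheses there include (2) and (6), and $\epsilon^*<1$. The additional bounds on $\beta_x,\beta_{x\nu}$ and the Lipschitz conditions on the derivatives of $\beta$ are not needed. As $c\to\infty$, the constants have the following orders.

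| | $\epsilon^*$ | $\Omega_0$ | $M$ |
|---|---|---|---|
| [1, Theorem 3], full-kernel | $e^{-c/2}$ | $ce^{-2c}$ | $e^{c}$ |
| [1, Theorem 5], gain-only | $e^{-c/2}$ | $e^{-2c}$ | $ce^{c}$ |
| Theorem 1 | $e^{-c/4}$ | $e^{-c}$ | $e^{c/2}$ |

The conclusion survives a decrease of $\epsilon^*$ or $\Omega_0$ and an increase of $M$. The constants $e^{-c/4}\epsilon^*$, $ce^{-c}\Omega_0$, and $e^{c/2}M$ therefore give [1, Theorem 3] as stated, for all $c>0$. The overshoot is then $fe^c$ with $f=9e^2N^3A^4$. The gain-only theorem follows in the same way for $c\ge1$, the range for which its proof is written out in [1].

We prove Theorem 1 in the next two sections, where its hypotheses on $\beta$ and $\hat k$ are in force.

## VI. $L^2$ Lyapunov Analysis of the Difference of Two Solutions

We use the backstepping transformation at $\nu=0$:
$$\mathcal Tf:=f-k_0*f .$$
Equation (3) reads $k_0+\beta_0=k_0*\beta_0$. It follows that $\mathcal T\beta_0=-k_0$ and $\mathcal T^{-1}f=f-\beta_0*f$. Young's convolution inequality, Lemma 1, and $1+B_\beta\le A$ give
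$$\|\mathcal Tf\|\le A\|f\|,\qquad\|\mathcal T^{-1}f\|\le A\|f\|.\tag{10}$$
For $f\in H^1$ we have $(k_0*f)'=k_0f(0)+k_0*f'$, and so
$$(\mathcal Tf)'=\mathcal T\big(f'+\beta_0f(0)\big).\tag{11}$$

**Lemma 2.** *[Small solutions approach each other]* Let $u,v$ be solutions on $[0,T)$ with $|u|,|v|\le r$ everywhere. Then
$$\|u(t)-v(t)\|^2\le A^4e^{a}e^{-ct/2}\,\|u_0-v_0\|^2,\qquad 0\le t<T .$$

*Proof.* <u>Equation for the difference:</u> Put $z=u-v$, $\nu=u(0,t)$, and $\mu=v(0,t)$. Subtracting the two closed-loop systems gives
$$z_t=z_x+\beta_0\,z(0,t)+p,\qquad z(1,t)=(k_0*z)(1,t)+q,$$
where
$$p=[\beta(x,\nu)-\beta_0(x)]\,(\nu-\mu)+[\beta(x,\nu)-\beta(x,\mu)]\,\mu,$$
$$q=\int_0^1[\hat k(1-y,\nu)-k_0(1-y)]\,z(y,t)\,dy+\int_0^1[\hat k(1-y,\nu)-\hat k(1-y,\mu)]\,v(y,t)\,dy .$$
We have $\nu-\mu=z(0,t)$, $\epsilon\le\epsilon^*$, and $Lr\le\epsilon^*$. Thus (7) yields
$$|p|\le2\epsilon^*|z(0,t)|,\qquad|q|\le\epsilon^*\big(2\|z(t)\|+|z(0,t)|\big).\tag{12}$$

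<u>Target system:</u> By (11), $w=\mathcal Tz$ satisfies
$$w_t=w_x+\mathcal Tp,\qquad w(1,t)=q,\qquad w(0,t)=z(0,t).$$

<u>Estimate of $V$:</u> Let $V(t)=\int_0^1e^{ax}w^2(x,t)\,dx$. By (10),
$$A^{-2}\|z(t)\|^2\le V(t)\le A^2e^a\|z(t)\|^2.\tag{13}$$
Since $w\in C^1([0,T);L^2)$ and $w(t)\in H^1$, we may differentiate $V$ and integrate by parts:
$$
\begin{aligned}
\dot V&=e^aq^2-z^2(0,t)-aV+2\int_0^1e^{ax}\,w\,\mathcal Tp\,dx\\
&\le-(a-1)V-z^2(0,t)+e^a\big(q^2+\|\mathcal Tp\|^2\big).
\end{aligned}
$$
From (10), (12), (13), and the Cauchy–Schwarz inequality,
$$q^2\le5(A\epsilon^*)^2\big(V+z^2(0,t)\big),\qquad\|\mathcal Tp\|^2\le4(A\epsilon^*)^2z^2(0,t).$$
By (8), $9e^a(A\epsilon^*)^2=1$. Hence $\dot V\le-(a-2)V=-\frac c2V$, and (13) finishes the proof. ∎

## VII. Local Stability in $H^1$ by a Time Shift

For $f\in H^1$, the identity $f^2(x)=f^2(0)+2\int_0^xff'$ gives
$$\max_{[0,1]}f^2\le\Omega(f),\qquad f^2(0)\le\|f\|^2+2\|f\|\,\|f'\|.\tag{14}$$

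**Lemma 3.** *[Exchanging $u_x$ for $u_t$]* For a solution $u$, let $E(t)=\|u(t)\|^2+\|u_t(t)\|^2$. Whenever $|u(0,t)|\le B_\nu$,
$$E(t)\le N\,\Omega(u(t)),\qquad\Omega(u(t))\le9N^2E(t).$$

*Proof.* Write $\nu=u(0,t)$. By (1), $\|u_t-u_x\|\le B_\beta|\nu|$. Therefore
$$\|u_t\|^2\le N(\|u_x\|^2+\nu^2),\qquad\|u_x\|^2\le N(\|u_t\|^2+\nu^2).$$
The first inequality gives $E\le N\Omega$. The second gives $\Omega\le NE+2N\nu^2$. By (14),
$$\nu^2\le\|u\|^2+2\|u\|\,\|u_t\|+2B_\beta\|u\|\,|\nu|\le2NE+\tfrac12\nu^2 .$$
So $\nu^2\le4NE$, and $\Omega\le9N^2E$. ∎

*Proof of Theorem 1.* Let $[0,T_1)$ be the largest initial subinterval of $[0,T)$ on which $\Omega(u(t))<r^2$. It is nonempty because $\Omega_0<r^2$. By (14), $|u|\le r$ on it.

The closed loop is autonomous. Hence both $v=0$ and $v(t)=u(t+h)$ are solutions bounded by $r$, the latter on $[0,T_1-h)$ for $0<h<T_1$. Apply Lemma 2 to each. In the second case divide by $h^2$ and let $h\downarrow0$, which is allowed since $u\in C^1([0,T);L^2)$. Adding the two estimates gives
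$$E(t)\le A^4e^ae^{-ct/2}E(0),\qquad0\le t<T_1 .$$
By Lemma 3,
$$\Omega(u(t))\le M\,\Omega(u_0)\,e^{-ct/2}\le r^2/2,\qquad0\le t<T_1 .$$
If $T_1<T$, continuity gives $\Omega(u(T_1))\le r^2/2$, contrary to the maximality of $T_1$. Thus $T_1=T$, and (9) holds. ∎

**Remark.** The exponents of $\epsilon^*$ and $M$ in Theorem 1 cannot be improved. Take $\beta=0$, so that $k=0$.

- For $\lambda>0$, the constant kernel $\hat k=\lambda/(e^\lambda-1)$ admits the arbitrarily small solutions $u=\eta e^{-\lambda(x+t)}$, $\eta\ne0$. These violate (9) if $\lambda<c/4$. Any valid threshold therefore satisfies $\epsilon^*\le(c/4)/(e^{c/4}-1)$.
- For $\hat k=0$, $t<1$, and $u_0$ supported in $(t,1)$, we have $\Omega(u(t))=\Omega(u_0)$. Any valid overshoot therefore satisfies $M\ge e^{c/2}$.

## VIII. Existence and Uniqueness of Closed-Loop Solutions

Existence of solutions is taken for granted in [1]. We supply it for kernels that are Lipschitz in both variables. This covers every kernel satisfying (6). Indeed, $\tilde k$ is then Lipschitz, and so is $k$, by Lemma 1 and the boundedness on $D$ of $k_x=-\beta_x+\beta(0,\nu)k+\beta_x*k$.

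**Theorem 2.** *[Global solutions for small compatible data]* Let $\beta$ and $\hat k$ be as in Theorem 1, with $\hat k$ Lipschitz on $D$. For every $u_0\in H^1$ satisfying (5) and $\Omega(u_0)\le\Omega_0$, there is exactly one solution on $[0,\infty)$ starting from $u_0$.

*Proof.* <u>Uniqueness:</u> By (9) and (14), any two such solutions are bounded by $r$. They coincide by Lemma 2.

<u>Reduction to one step:</u> Fix $\tau\in(0,1]$ with $e^{2B_\beta\tau}<2$. It suffices to construct a solution on $[0,\tau]$ from any compatible $u_0$ with $\Omega(u_0)\le r^2/2$. Consecutive pieces join to form a solution, since (1) makes $u_t$ continuous at the junctions. Theorem 1, applied from time zero, then gives $\Omega\le r^2/2$ at the end of each piece, so the construction can be repeated.

<u>The outlet:</u> Extend $\beta$ to a $C^1$ function on $[0,2]\times\mathbb R$. Consider the Volterra equation
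$$\nu(t)=u_0(t)+F(0,t),\qquad F(x,t):=\int_0^t\beta(x+t-s,\nu(s))\,\nu(s)\,ds .$$
Picard iteration gives a local continuous solution $\nu$. As long as $|\nu|\le B_\nu$ and $t\le\tau$, Gronwall's inequality gives $|\nu(t)|\le e^{B_\beta t}r/\sqrt2<r$. So $\nu$ exists on $[0,\tau]$. The function $F$ is $C^1$ on $[0,1]\times[0,\tau]$, with $F_t=F_x+\beta(x,\nu(t))\nu(t)$. In particular $\nu\in H^1(0,\tau)$.

<u>The inlet:</u> Set $u(x,t)=\varphi(x+t)+F(x,t)$, where $\varphi=u_0$ on $[0,1]$ and $\varphi$ is still to be chosen on $[1,1+\tau]$. Then $u(0,t)=\nu(t)$. The boundary condition becomes $\varphi(1+t)=G(t,\nu(t))$, where
$$G(t,\mu)=\int_t^{1+t}\hat k(1+t-s,\mu)\,\varphi(s)\,ds+\int_0^1\hat k(1-y,\mu)\,F(y,t)\,dy-F(1,t).$$
This is a linear Volterra equation of the second kind for $\varphi(1+\cdot)$ with continuous data, so it has a continuous solution. By (5), the two parts of $\varphi$ agree at $1$.

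Since $\varphi$ is bounded, $\hat k$ is Lipschitz, and $F$ is $C^1$, the function $G$ is Lipschitz on $[0,\tau]\times[-r,r]$. Hence $G(\cdot,\nu(\cdot))\in H^1(0,\tau)$, and $\varphi\in H^1(0,1+\tau)$. Continuity of translations in $L^2$ gives $u\in C([0,\tau];H^1)\cap C^1([0,\tau];L^2)$. By construction, $u$ satisfies (1), (4). ∎

Condition (5) cannot be dropped. Without it $\varphi$ jumps at $1$, and $u(t)\notin H^1$ for small $t>0$.

## IX. Conclusion

Near the origin, and for a sufficiently accurate kernel, the GS closed loop is a contraction in a fixed norm equivalent to that of $L^2$. Time invariance turns this fact into the $H^1$ theorem of [1]. The stability proof uses $\hat k$ only through (7), so it applies equally to the unscheduled gain $k_0$. It therefore does not explain the advantage of scheduling seen in the simulations of [1].
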